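# The Least Significant Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significance of a partition, introduced by Traag, Krings and Van Dooren, is judged against the value $n\log n$ that random graphs appear to attain. We ask whether any graph can be *less* significant than a random one. If the average degree satisfies $\log n\ll d\ll n$, then to leading order none can. Every graph has a partition of significance at least $(1-o(1))n\log n$, and such a partition is optimal for the Constant Potts Model at some resolution. For $\log^2n\le d\le e^{\sqrt{\log n}}$ we determine the minimum over all graphs to within $O(n)$. The lower threshold on the degree is exact: with $\mu n\log n$ edges and $\mu\ge 9/8$, the minimum is asymptotically $(1-\frac1{4\mu})n\log n$, strictly below the random value. For dense graphs we prove that the minimum is at least $(\frac89-o(1))n\log n$.

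## I. Introduction

A community detection method returns a partition whether or not the network has communities. Its score must therefore be compared to a baseline, usually the score of a random graph. Here we study how much of that baseline is due to randomness, and how much is forced by the numbers of nodes and edges alone.

Let $G=(V,E)$ be a simple graph with $n$ nodes, $m$ edges, density $p=m/\binom n2\in(0,1)$ and average degree $d=2m/n$. For $X\subseteq V$, let $m(X)$ be the number of edges inside $X$ and $p_X$ its density. Traag, Krings and Van Dooren [1] define the significance of a partition $\sigma$ as

$$
\mathcal S(\sigma)=\sum_{X\in\sigma}s(X),\qquad s(X)=\binom{|X|}2D(p_X\parallel p).
$$

Here $D(q\parallel p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, logarithms are natural, and singletons contribute zero. They use the measure in two ways. One is to maximize it directly. The other is to scan the resolution $\gamma$ of the Constant Potts Model (CPM) [2], which minimizes

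$$
\mathcal H(\sigma,\gamma)=-\sum_{X\in\sigma}\bigl[2m(X)-\gamma|X|^2\bigr],
$$

and to keep the most significant partition found. From simulations they conjecture that $\mathcal S(G):=\max_\sigma\mathcal S(\sigma)$ grows as $n\log n$ for random graphs, and they normalize empirical values by this quantity. For the related measure of surprise, a lower bound on random graphs was later derived from a perfect matching [3].

Bounds for arbitrary graphs are known for other measures, up to constant factors. Agdur, Kamčev and Skerman [4] showed that, under conditions on the degrees, modularity is $\Omega(d^{-1/2})$, which is its order in random graphs [5]. Every graph with $1/n\le p\le1/2$ has a set whose number of edges deviates from expectation by $\Omega(\sqrt{pn^3})$ [6], but such a set only guarantees significance $\Omega(n)$. At $p=1/2$, the Erdős–Spencer theorem on the discrepancy of small sets [7] leads to the order $n\log n$, with a small constant.

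Our question concerns

$$
\mathcal S_{\min}(n,m)=\min\{\mathcal S(G):G\text{ has }n\text{ nodes and }m\text{ edges}\},
$$

which does not seem to have been studied. How large is it, and do random graphs attain it?

## II. Results

We first relate significance to CPM. We then determine $\mathcal S_{\min}$ for sparse graphs, locate the degree at which random graphs stop being extremal, and finally consider dense graphs. The longer proofs are in section IV.

Asymptotic statements refer to $n\to\infty$ and are uniform over graphs with the given $n$ and $m$. We write $f\ll g$ for $f=o(g)$, and put $L=\log(1/p)$. A random graph is chosen uniformly given $n$ and $m$, and statements about it hold with probability tending to one.

### A. Significance and resolution

For real $\theta$, put

$$
s_\theta(X)=\theta\,m(X)-p(e^\theta-1)\binom{|X|}2 .
$$

**Theorem 1.** *We have $s(X)\ge s_\theta(X)$ for all $\theta$. If $\theta>0$ and $\sigma$ is optimal for CPM at $\gamma=p(e^\theta-1)/\theta$, then every family $\mathcal F$ of disjoint sets satisfies*

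$$
\mathcal S(\sigma)\ge\sum_{X\in\mathcal F}s_\theta(X).
$$

*Proof.* With $p_\theta=pe^\theta/(1-p+pe^\theta)$ we have

$$
0\le D(q\parallel p_\theta)=D(q\parallel p)-\theta q+\log\bigl(1+p(e^\theta-1)\bigr),
$$

and $\log(1+z)\le z$ gives the first claim. For any partition $\tau$,

$$
\sum_{X\in\tau}s_\theta(X)=\tfrac\theta2\bigl(\gamma n-\mathcal H(\tau,\gamma)\bigr),
$$

so $\sigma$ maximizes this sum. Take for $\tau$ the family $\mathcal F$ completed by singletons. ∎

We will mostly apply this to small sets. If $\rho>0$ and $|X|\le2K$, then

$$
s_\theta(X)\ge\theta\,m(X)-\rho|X|\qquad\text{for }\theta=\log\frac{\rho}{pK}.\tag{1}
$$

A small set with $\rho$ edges per node thus has a significance of about $\rho L$ per node. To reach $n\log n$, we need to cover the graph by small sets with $\rho\approx(\log n)/L$.

### B. The least significance

A union bound (section IV A) shows that a random graph of any density has

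$$
\mathcal S(G)\le n\log n-n\log\log n+O(n).\tag{2}
$$

This is therefore also an upper bound on $\mathcal S_{\min}$. Our central result is a matching lower bound for every graph, without any assumption on its degree sequence.

**Theorem 2.** *Let $\log n\ll d\ll n$. For every graph there is a resolution $\gamma>p$ at which every optimal CPM partition $\sigma$ satisfies*

$$
\mathcal S(\sigma)\ge(1-o(1))\,n\log n .
$$

*In particular, $\mathcal S_{\min}(n,m)=(1+o(1))\,n\log n$.*

Significance also rewards communities that are sparser than the graph, but Theorem 2 does not rely on them. In an optimal CPM partition, every community with at least two nodes has density at least $\gamma$, since otherwise splitting it into singletons would lower the cost.

When significance is maximized directly, we can also control the error term.

**Theorem 3.** *Let $d\ge\log^2n$.*

*(a) If $d\le e^{\sqrt{\log n}}$, then $\mathcal S_{\min}(n,m)=n\log n-n\log\log n+O(n)$.*

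*(b) If $p\le1/10$, then $\mathcal S_{\min}(n,m)\ge\bigl(1-O(\frac{\log L}{L})\bigr)\,n\log n$.*

By (b) and (2), $\mathcal S_{\min}=n\log n-\Theta(n\log\log n)$ throughout $\log^2n\le d\le n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.

Part (a) has a meaning in terms of coding. Significance is the saving obtained by encoding a graph with the help of a partition [1]. Naming the partition itself costs the logarithm of the Bell number, which is $n\log n-n\log\log n+O(n)$ [8]. So in this range every graph has a partition that repays its own description, up to a bounded amount per node. In a random graph no partition does better.

### C. A transition at logarithmic degree

At lower degrees there are graphs that are less significant than random ones.

**Theorem 4.** *Fix $\mu\ge9/8$ and let $n\ll m\le(\mu+o(1))\,n\log n$. A random graph has $\mathcal S(G)=(1+o(1))\,n\log n$, whereas*

$$
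\mathcal S_{\min}(n,m)\le\Bigl(1-\frac1{4\mu}+o(1)\Bigr)\,n\log n .
$$

*Equality holds if $m=(\mu+o(1))\,n\log n$.*

The extremal graph we construct leaves a fraction $1/(2\mu)$ of the nodes isolated and is random on the others. The isolated nodes form a sparse community, but this is worth only $\frac12\log n$ per node.

Theorems 2 and 4 answer our question for $1\ll d\ll n$: *random graphs are asymptotically the least significant graphs if and only if $d/\log n\to\infty$.*

### D. Dense graphs

Theorem 2 fails at density near $1/2$. In the complete bipartite graph $K_{n/2,n/2}$, a set of $k$ nodes has density at most $\frac12+\frac1{2(k-1)}$. Each community denser than the graph therefore contributes only $O(1)$. If sparse communities are counted, as they are in $\mathcal S(G)$, most of the bound survives.

**Theorem 5.** *If $\min(d,n-1-d)\gg\log n$, then $\mathcal S_{\min}(n,m)\ge(\frac89-o(1))\,n\log n$.*

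The proof adapts the greedy procedure of Gamarnik and Li [9] from Gaussian matrices to arbitrary graphs. The constant is the square of their ratio $2\sqrt2/3$, which is optimal for online algorithms in the Gaussian setting [10].

We have not been able to close the gap between $8/9$ and $1$. A constant below $1$ at $p=1/2$ would have a strong consequence. Suppose that $\mathcal S(G)\le c\,n\log n$ with $c<c'<1$. Repeatedly remove cliques and independent sets on $k=\lceil2c'\log_2n\rceil+1$ nodes. Each is worth at least $c'\log n$ per node, so the process stops with at least $(1-c/c')n$ nodes left. The Ramsey number $R(k,k)$ would then be $\Omega(2^{k/(2c')})$, exponentially above Erdős's bound [11].

## III. Discussion

For sparse graphs of more than logarithmic degree, $n\log n$ is an asymptotic lower bound on the maximum significance of every graph. This supports the normalization in [1]: a ratio $\mathcal S(G)/(n\log n)$ near one is as low as that ratio can be. It also shows that $e^{-\mathcal S}$ cannot be read as a p-value, since every such graph has a partition for which it is at most $n^{-(1-o(1))n}$.

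Our main tool, gluing balanced trees along their leaves, comes from Bukh and Conlon [12]. Janzer, Sudakov and Tomon [13] used it to find a single small subgraph of prescribed constant average degree. For $d=n^\alpha$ with fixed $\alpha$, their result and the peeling argument of section IV D would already give the leading term of $\mathcal S_{\min}$. Theorem 2 needs more, because the average degree of the pieces may grow with $n$ and dense pieces must cover almost all nodes. For this we use a weighted version of the trees, which lets us control where the nodes are taken from.

The constant at fixed density remains open, as does the exact minimum with fewer than $\frac98n\log n$ edges. Our theorems also concern optimal partitions, and give no guarantee for the heuristics used to search for them.

## IV. Methods

We repeatedly use the fact that a graph with $u$ nodes and at least $\delta u>0$ edges has a non-empty subgraph of minimum degree at least $\delta$. We write $m(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$, and assume throughout that $n$ is large.

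### A. Random graphs

Let $\mathrm{Bell}(k)\le k^k$ be the number of partitions of a set of size $k$. The following implies (2).

**Theorem 6.** *In a random graph, simultaneously for all $k$, every family of disjoint sets covering $k$ nodes satisfies $\sum s(X)\le\log\mathrm{Bell}(k)+2n$.*

*Proof.* First let the edges be independent with probability $p$, and compute $s$ with respect to this $p$. For a set $X$ with $N\ge1$ pairs,

$$
\mathbb E\,e^{s(X)}=\sum_{j=0}^N\binom Nj\Bigl(\frac jN\Bigr)^j\Bigl(1-\frac jN\Bigr)^{N-j}\le N+1\le2^{|X|}.
$$

Disjoint sets are independent. By Markov's inequality, a given family violates the bound with probability at most $2^ne^{-2n}/\mathrm{Bell}(k)$. There are $\binom nk\mathrm{Bell}(k)$ families covering $k$ nodes, so the total probability is at most $(4/e^2)^n$. The most likely number of edges is $m$, so conditioning on it increases this probability by a factor of at most $n^2$. ∎

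### B. Gluing weighted trees

With equal weights, the following is the argument of [12, 13].

**Theorem 7.** *Let $\rho\ge1$, let $i\ge2$ be even, and put $K=\lceil\rho i^2\rceil$. Let $H$ be a non-empty bipartite graph with sides $A$ and $B$, at most $u$ nodes, and minimum degree at least $\delta\ge2K$. Suppose that $\rho=1$ or*

$$
(\rho+1/i)\log(2u/\delta)\le\log(u/K).\tag{3}
$$

*Then for any $r_A,r_B\ge0$ with $r_A+r_B=2\rho$ there is a set $X$ with $K\le|X|\le2K$ and*

$$
m(X)\ge r_A|X\cap A|+r_B|X\cap B|-2\rho|X|/i .
$$

*Proof.* If one weight is below $1$, take a star with $K$ leaves on the side of that weight. If both weights equal $1$, take a path on $K$ nodes. We may therefore assume $r_A,r_B\ge1$ and (3). By symmetry we may also assume $|A|\ge|B|$.

We first build a tree with $t=\lceil\rho i\rceil$ edges around a path $v_1\dots v_i$, its spine. Give $v_j$ the weight $r_A$ for odd $j$ and $r_B$ for even $j$. Let $R_j$ be the sum of the first $j$ weights, so that $R_i=\rho i$, and put $I_j=(R_{j-1},R_j]$. Associate the edges with the intervals $(x-1,x]$ for $x=1,\dots,t$.

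For $1\le j<i$, the edge whose interval contains $R_j$ joins $v_j$ to $v_{j+1}$. Since the weights are at least $1$, these edges are distinct, and the interval in question lies in $I_j\cup I_{j+1}$. Every other interval meets exactly one $I_j$, and its edge joins $v_j$ to a new leaf. There are $\ell=t-i+1$ new leaves, with $1\le\ell\le\rho i$.

Every edge whose interval meets $I_j$ is incident with $v_j$. Comparing lengths, we see that the number of edges incident with any set of spine nodes is at least the weight of that set.

Since $t\le K\le\delta/2$, there are at least $|A|(\delta/2)^t$ injective embeddings of the tree in $H$ with $v_1\in A$. Each leaf has a prescribed side, so the leaves can be placed in at most $|A|^\ell$ ways. Some placement is therefore shared by at least

$$
(\delta/2)^t\,u^{1-\ell}=u^i\Bigl(\frac{\delta}{2u}\Bigr)^t\ge K^i
$$

embeddings, where we used (3) and $t\le\rho i+1$. These embeddings have distinct spines, so together they cover at least $K$ nodes.

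Add them one at a time until their union $X$ has at least $K$ nodes. Then $|X|\le2K$. At each step, all edges incident with the new spine nodes are new. Hence $m(X)$ is at least the weight of $X$ minus the weight of the $\ell$ leaves. The latter is at most $2\rho\ell\le2\rho|X|/i$. ∎

### C. Covering a graph at one resolution

*Proof of Theorem 2.* Fix a small $\varepsilon>0$. By Theorem 1, it suffices to find one $\theta>0$ and disjoint sets with $\sum s_\theta(X)\ge(1-O(\varepsilon))n\log n$. In particular, we may assume that $s_\theta(X)\le n\log n$ for all $X$ and all $\theta>0$.

*The graph is almost regular.* Since $n\log n=o(m)$, the choice $\theta=\sqrt{n\log n/m}$ gives

$$
m(X)\le p|X|^2/2+o(m)\quad\text{for all }X.\tag{4}
$$

Let $\operatorname{vol}X$ be the sum of the degrees in $X$. Delete each node of $X$ independently with probability $\lambda$, and let $R$ be what remains of $V$. Then

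$$
\mathbb E\,m(R)\ge m-\lambda\operatorname{vol}X,\qquad \mathbb E|R|^2\le(n-\lambda|X|)^2+n.
$$

By (4), $\operatorname{vol}X\ge pn|X|-\lambda pn^2/2-o(m)/\lambda$. Let $\lambda\to0$ slowly, and apply the same bound to $V\setminus X$. This yields

$$
\operatorname{vol}X=pn|X|+o(m)\quad\text{for all }X.\tag{5}
$$

*The graph splits into pairs.* We use the sparse regularity lemma of Kohayakawa and Rödl [14], which provides $\eta>0$ and $T$, depending only on $\varepsilon$, with the following property. Suppose $m(X,Y)\le3p|X||Y|$ for all disjoint $X,Y$ of size at least $\eta n$. Then $V$ splits into a set $V_0$ of size at most $\varepsilon n$ and classes $V_1,\dots,V_t$ of a common size $w$, with $1/\varepsilon\le t\le T$, such that all but $\varepsilon t^2$ pairs of classes are regular. Here regular means that the density between any two subsets of size at least $\varepsilon w$, one from each class, is within $\varepsilon p$ of the density of the pair.

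The hypothesis follows from (4) applied to $X\cup Y$ when $|X|=|Y|$, and by averaging otherwise.

Call a pair good if it is regular and has density at least $2\varepsilon p$. Only $O(\varepsilon pn^2)$ edges lie outside good pairs. Indeed, (5) bounds the edges meeting $V_0$, (4) bounds those inside classes, the hypothesis bounds those in irregular pairs, and the remaining pairs have density below $2\varepsilon p$.

For a set $I$ of classes, let $\Gamma(I)$ consist of the classes that form a good pair with a member of $I$. Counting ends of edges in good pairs gives $\operatorname{vol}\Gamma(I)\ge\operatorname{vol}I-O(\varepsilon pn^2)$. By (5), $|\Gamma(I)|\ge|I|-O(\varepsilon t)$. The defect form of Hall's theorem now gives an injection $\pi$, defined on all but $O(\varepsilon t)$ classes, such that each $(V_j,V_{\pi(j)})$ is good.

Take two disjoint halves of size $N=\lfloor w/2\rfloor$ in each class, and match the first half of $V_j$ with the second half of $V_{\pi(j)}$. We obtain disjoint pairs $(A,B)$ covering $(1-O(\varepsilon))n$ nodes. Any $A'\subseteq A$ and $B'\subseteq B$ of size at least $3\varepsilon N$ have density at least $\varepsilon p$ between them. They therefore span a bipartite subgraph of minimum degree at least $\delta=cpn$, where $c>0$ depends only on $\varepsilon$.

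*Each pair can be covered.* Choose an even $i\in[1/\varepsilon,1/\varepsilon+2]$, and put

$$
\rho=\max\Bigl\{1,\frac{(1-\varepsilon)\log n}{L}\Bigr\},\qquad K=\lceil\rho i^2\rceil,\qquad\theta=\log\frac\rho{pK}.
$$

Since $L\to\infty$, we have $\theta=(1-o(1))L$ and $K=o(\log n)$, so $\delta\ge2K$. If $\rho>1$, the left side of (3) with $u=n$ is at most $(1-\varepsilon^2+o(1))\log n$, so (3) holds. Thus Theorem 7 applies within any such $A'$ and $B'$.

We must avoid exhausting one side of a pair too cheaply. To do so we choose the weights from a potential, in the manner of Blackwell's approachability argument [15]. If $a$ nodes of $A$ and $b$ nodes of $B$ have been used, let

$$
\Phi(a,b)=a+b+\sqrt{(a-b)^2+\varepsilon^2N^2}.
$$

Its two partial derivatives are non-negative and sum to $2$. As long as $\max(a,b)\le(1-3\varepsilon)N$, apply Theorem 7 to the unused nodes with $(r_A,r_B)=\rho\nabla\Phi(a,b)$, and remove the resulting set $X$.

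As a function of $a-b$, the square root has second derivative at most $1/(\varepsilon N)$. The increase in $\Phi$ therefore satisfies

$$
\rho\,\Delta\Phi\le r_A|X\cap A|+r_B|X\cap B|+\frac{\rho|X|^2}{\varepsilon N}\le m(X)+3\varepsilon\rho|X| .
$$

Initially $\Phi=\varepsilon N$, and at the end $\Phi\ge2\max(a,b)>2(1-3\varepsilon)N$. Since $\sum|X|\le2N$, we obtain $\sum m(X)\ge(2-13\varepsilon)\rho N$. By (1) and $\rho L\ge(1-\varepsilon)\log n$,

$$
\sum s_\theta(X)\ge(2-13\varepsilon)\theta\rho N-2\rho N\ge(1-O(\varepsilon))\,2N\log n .
$$

The same $\theta$ is used for all pairs, so summing over them proves the lower bound. The upper bound on $\mathcal S_{\min}$ is (2). ∎

### D. Peeling

*Proof of Theorem 3.* By (2), only the lower bounds need proof. We repeatedly remove a set $X$ from the set $U$ of unused nodes, as long as $u=|U|\ge100n/\log n$. In this range $pu\ge100\log n$.

If $p_U\le p/2$, then $D(p_U\parallel p)\ge p/8$ and so $s(U)\ge u\log n$. In that case we remove all of $U$. Otherwise, keeping at least half the edges of $U$ in a cut, we find a bipartite subgraph $H$ of minimum degree at least $\delta=pu/10$. It remains to find $X$ in $H$.

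(a) Put

$$
K=\lceil\log n\rceil,\qquad c=\lceil4\log d\rceil,\qquad b=\delta/2,\qquad\theta=\log\frac1{pK}.
$$

Then $5\log n\le b\le d$ and $\log n-2\log d\le\theta\le\log n$. Let $h$ be the least integer with $b^h>2^cu$. We have $2\le h\le K\le b$.

Each node of $H$ starts at least $b^h$ paths with $h$ edges. Hence some two nodes are joined by more than $2^c$ such paths. Add these paths one at a time, until their union has at least $K$ nodes or its cycle space has dimension greater than $c$. One of the two must happen, since the paths between two given nodes lie in a single coset of the cycle space. The resulting node set $X$ has $|X|\le2K$.

If $|X|<K$, then $m(X)\ge|X|+c$, and

$$
\theta\,m(X)/|X|\ge\theta+c\theta/K\ge\theta+c/2\ge\log n .
$$

Suppose instead that $|X|\ge K$. A path that adds $j\ge1$ interior nodes adds at least $j+1\ge jh/(h-1)$ edges. Hence $m(X)\ge(|X|-2)h/(h-1)$. By the minimality of $h$ we have $(h-1)\log b\le\log n+c$, so

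$$
\frac\theta{h-1}\ge\log b\cdot\frac{\log n-2\log d}{\log n+c}\ge\log b-O\Bigl(\frac{\log^2d}{\log n}\Bigr)=\log b-O(1).
$$

It follows that

$$
\theta\,m(X)/|X|\ge\theta+\frac{\theta}{h-1}-4\ge\log(u/K)-O(1).
$$

In every case, (1) with $\rho=1$ gives $s(X)\ge|X|(\log u-\log\log n-O(1))$. Number the nodes $n,n-1,\dots$ in order of removal. Node $j$ is removed when $u\ge j$, and fewer than $100n/\log n$ nodes remain at the end. Therefore

$$
\mathcal S(G)\ge\log n!-n\log\log n-O(n),
$$

which proves (a).

(b) Note that $L\le\log n$. By (a) we may assume $d>e^{\sqrt{\log n}}$. We may also assume that $L$ exceeds a large constant, since otherwise the claim is trivial. Choose an even $i\in[L,L+2]$ and put

$$
\rho=\frac{\log n-3\log\log n}{L+3}-\frac1i .
$$

Since $L\le\log n-\sqrt{\log n}$, we have $\rho\ge1$. Moreover $K=\lceil\rho i^2\rceil\le3\log^2n\le\delta/2$ and $\log(2u/\delta)=L+\log20\le L+3$, so (3) holds.

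Theorem 7 with equal weights gives a set with $m(X)\ge(1-2/i)\rho|X|$. In (1) we have $\theta=L-O(\log L)$, so

$$
\frac{s(X)}{|X|}\ge\rho\,\bigl(L-O(\log L)\bigr)=\Bigl(1-O\Bigl(\frac{\log L}L\Bigr)\Bigr)\log n .
$$

The nodes that remain at the end cost only $O(n)$, which is absorbed in the error term. ∎

### E. Logarithmic degree

*Proof of Theorem 4.* *Lower bounds.* Remove disjoint paths on $K=\lceil\sqrt d\rceil$ nodes for as long as possible. By (1) with $\rho=1$, each has significance at least $(1-o(1))K\log n$.

Let the remainder $U$ have $yn$ nodes. It contains no such path, so $m(U)\le Kn=o(m)$. Letting $\theta\to-\infty$ slowly in Theorem 1 gives $s(U)\ge(y^2-o(1))m$. If $m=(\mu+o(1))n\log n$, it follows that

$$
\frac{\mathcal S(G)}{n\log n}\ge1-y+\mu y^2-o(1)\ge1-\frac1{4\mu}-o(1).
$$

In a random graph with $m\gg n$, Hoeffding's inequality and a union bound over the $2^n$ sets give

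$$
m(X)=m|X|^2/n^2+o(m)\quad\text{for all }X.\tag{6}
$$

This forces $y=o(1)$. Together with (2), it gives $\mathcal S(G)=(1+o(1))n\log n$ for random graphs.

*Upper bound.* Put $x=1/(2\mu)\le4/9$ and $a=1-x$; we ignore rounding. Let $B$ consist of $xn$ isolated nodes. On the set $A$ of the other $an$ nodes, place a graph with $m$ edges that satisfies Theorem 6 and (6), with $an$ in place of $n$. Its density is $p'=(1+o(1))p/a^2$, and we write $s'$ for significance relative to $p'$.

Fix a small $\varepsilon>0$ and any partition of $A\cup B$. We distinguish three kinds of community.

First, suppose $|X|\ge\varepsilon n$, with $\alpha n$ nodes in $A$ and $\beta n$ nodes in $B$. Put $\psi(y,z)=y\log(y/z)-y+z$. Since $D(q\parallel p)=\psi(q,p)+O(q^2+p^2)$ for small $q$ and $p$, equation (6) gives

$$
s(X)=m\,\psi(y,z)+o(m),\qquad y=\alpha^2/a^2,\quad z=(\alpha+\beta)^2 .
$$

We claim that $\psi(y,z)\le2x\alpha+x\beta$. If $y\le z$, then $\psi(y,z)\le z-y\le2\alpha\beta+\beta^2$, and the claim follows from $\beta\le x$. If $y>z$, we use that $\psi(y,\cdot)$ decreases on $(0,y]$:

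$$
\psi(y,z)\le\psi(y,\alpha^2)=\frac{\alpha^2}{a^2}\,(-2\log a-1+a^2)\le\frac{2x\alpha^2}a\le2x\alpha .
$$

The second inequality says that $-2\log(1-x)-4x+3x^2\le0$. This function is convex, vanishes at $0$, and equals $2\log\frac95-\frac{32}{27}<0$ at $x=4/9$, so the claim holds. Since $2x\mu=1$, we obtain

$$
s(X)\le\bigl(|X\cap A|+\tfrac12|X\cap B|\bigr)\log n+o(n\log n).
$$

There are at most $1/\varepsilon$ communities of this kind.

Second, suppose $|X|<\varepsilon n$ and $p_X\le p$. Then $s(X)\le\binom{|X|}2\log\frac1{1-p}$. Communities smaller than $\varepsilon n$ contain at most $\varepsilon n^2/2$ pairs in total, so these contribute $O(\varepsilon m)$.

Third, suppose $|X|<\varepsilon n$ and $p_X>p$, and put $Y=X\cap A$. For fixed $j$, the function $N\mapsto N\,D(j/N\parallel p)$ decreases while $j/N>p$, so removing isolated nodes does not lower $s$. Hence

$$
s(X)\le s(Y)\le s'(Y)+m(Y)\log(p'/p)\le s'(Y)+2m(Y).
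$$

By Theorem 6, $\sum s'(Y)\le\sum|Y|\log n+2n$. Theorem 1, applied to $s'$ with $e^\theta=\varepsilon^{-1/2}$, gives

$$
\theta\sum m(Y)\le\sum s'(Y)+\sqrt\varepsilon\,p'n^2=O(n\log n).
$$

These communities therefore contribute at most $\sum|Y|\log n+O(n\log n/\log(1/\varepsilon))$.

Adding the three contributions and letting $\varepsilon\to0$ gives $\mathcal S(G)\le(a+x/2+o(1))\,n\log n$. Finally, $a+x/2=1-1/(4\mu)$. ∎

### F. Greedy growth in dense graphs

*Proof of Theorem 5.* Significance is unchanged when $G$ is replaced by its complement. By Theorem 2 and passing to subsequences, we may assume $p_0\le p\le1/2$ for a constant $p_0>0$. Fix a small $\varepsilon>0$. By peeling, it suffices to find in every set $U$ with $|U|\ge n/\log n$ a non-empty $X$ with $s(X)\ge(\frac89-O(\varepsilon))|X|\log n$.

We may assume that $s(X)\le|X|\log n$ for all $X\subseteq U$. Pinsker's inequality $D(q\parallel p)\ge2(q-p)^2$ then gives

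$$
\Bigl|m(X)-p\binom{|X|}2\Bigr|\le\tfrac12|X|^{3/2}\sqrt{\log n}.
$$

Put $t=\lceil n^{\varepsilon/2}\rceil$ and $\eta=3\sqrt{(\log n)/t}$. Applying this bound to $X$, $Y$ and $X\cup Y$ shows that the density between disjoint subsets $X,Y\subseteq U$ of size $t$ is within $\eta$ of $p$. By averaging, the same holds for larger sets.

Call a node of $U\setminus Y$ atypical for $Y$ if the fraction of $Y$ adjacent to it differs from $p$ by more than $\eta$. It follows that fewer than $2t$ nodes are atypical for any $Y\subseteq U$ with $|Y|\ge t$.

Let $k=\lceil\log^2n\rceil$, and take disjoint sets $U_1,\dots,U_k\subseteq U$ of size $w=\lfloor|U|/k\rfloor$. Write $P_j(a)=\binom jap^a(1-p)^{j-a}$. For $0\le j<\varepsilon k$, let $a_j$ be a mode of $P_j$, so that $|a_j-pj|\le1$. For $\varepsilon k\le j<k$, let

$$
a_j=\Bigl\lfloor pj+\sqrt{2(1-\varepsilon)p(1-p)\,j\log n}\Bigr\rfloor .
$$

We use the standard bound $P_j(a)\ge e^{-jD(a/j\parallel p)}/(j+1)$ [16], together with the expansion

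$$
D(q\parallel p)=(1+o(1))\frac{(q-p)^2}{2p(1-p)}\qquad\text{as }q-p\to0.\tag{7}
$$

These give $P_j(a_j)\ge n^{-1+\varepsilon-o(1)}$ for $j\ge\varepsilon k$. The same holds for smaller $j$, because a mode has probability at least $1/(j+1)$.

We choose $v_1\in U_1,\dots,v_k\in U_k$ in turn. For $r>j$, let $Y_r(j,a)$ be the set of nodes of $U_r$ with exactly $a$ neighbours among $v_1,\dots,v_j$. With $\kappa=1-\eta/p_0$, we maintain

$$
|Y_r(j,a)|\ge\kappa^jwP_j(a)-jt\qquad\text{for all }r>j\text{ and all }a.\tag{8}
$$

This holds for $j=0$. Suppose it holds for some $j<k$. Since $\kappa^k\to1$, we have $|Y_{j+1}(j,a_j)|\ge n^{\varepsilon-o(1)}>2tk^2$. We can thus pick $v_{j+1}$ in this set so that it is not atypical for any $Y_r(j,a)$ with $r>j+1$ and size at least $t$.

Each set $Y=Y_r(j,a)$ with $r>j+1$ then contains at least $\kappa p(|Y|-t)$ neighbours and at least $\kappa(1-p)(|Y|-t)$ non-neighbours of $v_{j+1}$. For $|Y|<t$ this is trivial. The recursion $P_{j+1}(a)=pP_j(a-1)+(1-p)P_j(a)$ now gives (8) for $j+1$.

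For $X=\{v_1,\dots,v_k\}$ we obtain

$$
m(X)=\sum_{j<k}a_j=p\binom k2+\tfrac23\bigl(1-\varepsilon^{3/2}+o(1)\bigr)k^{3/2}\sqrt{2(1-\varepsilon)p(1-p)\log n}.
$$

By (7), $s(X)=\frac89(1-\varepsilon)(1-\varepsilon^{3/2}+o(1))^2\,k\log n$, as required. ∎

## References

[1] V. A. Traag, G. Krings and P. Van Dooren, Significant scales in community structure, *Sci. Rep.* **3**, 2930 (2013); arXiv:1306.3398.

[2] V. A. Traag, P. Van Dooren and Y. Nesterov, Narrow scope for resolution-limit-free community detection, *Phys. Rev. E* **84**, 016114 (2011).

[3] V. A. Traag, R. Aldecoa and J.-C. Delvenne, Detecting communities using asymptotical surprise, *Phys. Rev. E* **92**, 022816 (2015).

[4] V. Agdur, N. Kamčev and F. Skerman, Universal lower bound for community structure of sparse graphs, arXiv:2307.07271.

[5] C. McDiarmid and F. Skerman, Modularity of Erdős–Rényi random graphs, arXiv:1808.02243.

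[6] P. Erdős, M. Goldberg, J. Pach and J. Spencer, Cutting a graph into two dissimilar halves, *J. Graph Theory* **12**, 121 (1988).

[7] P. Erdős and J. Spencer, *Probabilistic Methods in Combinatorics* (Academic Press, 1974), ch. 7.

[8] N. G. de Bruijn, *Asymptotic Methods in Analysis* (North-Holland, 1958), ch. 6.

[9] D. Gamarnik and Q. Li, Finding a large submatrix of a Gaussian random matrix, *Ann. Statist.* **46**, 2511 (2018).

[10] S. Bhamidi, D. Gamarnik and S. Gong, Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms, arXiv:2507.19259.

[11] P. Erdős, Some remarks on the theory of graphs, *Bull. Amer. Math. Soc.* **53**, 292 (1947).

[12] B. Bukh and D. Conlon, Rational exponents in extremal graph theory, *J. Eur. Math. Soc.* **20**, 1747 (2018).

[13] O. Janzer, B. Sudakov and I. Tomon, Small subgraphs with large average degree, arXiv:2207.02170.

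[14] Y. Kohayakawa, Szemerédi's regularity lemma for sparse graphs, in *Foundations of Computational Mathematics* (Springer, 1997), p. 216.

[15] D. Blackwell, An analog of the minimax theorem for vector payoffs, *Pacific J. Math.* **6**, 1 (1956).

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006), ch. 11.
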